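# Three-way Learnability in the Information Order: The Price of Deciding Wherever an Error-free Classifier Does

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the three-way learning model of Campagner and Ciucci, a learner must have error at most ε and abstain at most α more often than the best error-free orthopair in a class. We study the cost of strengthening this comparison to the information order: the learner must decide on all but an α mass of the region decided by *each* error-free orthopair. Consider constant confidence, small ε and α, and a finite-dimensional class that contains the vacuous orthopair. We prove a lower bound of order J/ε, where J is a VC-type dimension of the joins of ⌈1/α⌉ members of the class. If either region of a member can be dropped without leaving the class, and ε ≤ α/ln(1/α), this bound is attained up to an absolute constant. The worst case in dimension d has order d ln(1/α)/(εα), and it occurs for half-spaces in four or more variables. The same arguments show that a logarithmic factor is necessary in the bound of Goldwasser et al. for selective prediction under covariate shift.**

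## I. Introduction

Three-way decision (TWD) studies classifiers that may accept, reject or abstain. Campagner and Ciucci [1] formulated a PAC model for such classifiers, which they represent as orthopairs. Their learner must err with probability at most ε, and its abstention rate may exceed that of the best error-free member of the class by at most α. Their sample bound is the larger of two terms, of order about $1/\epsilon$ and $1/\alpha^2$.

This guarantee says how often the learner abstains, but not where. If two members of the class are error-free on disjoint regions, the learner may ignore the smaller region altogether. Orthopairs come with a finer comparison, the *information order* [2], which is used in [1] to describe the class. We ask how far the guarantee of [1] can be improved in this direction: how many examples are needed to be approximately as informative as every error-free member at once?

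The answer is governed by a sequence of *join dimensions* $J_k$, evaluated at $k=\lceil 1/\alpha\rceil$. For finite-dimensional classes containing the vacuous orthopair, for $\epsilon,\alpha\le 1/32$, and at constant confidence, we prove the following.

- Every learner needs order $J_k/\epsilon$ examples.
- Call a class *split* if either region of a member can be dropped. For split classes, order $J_k/\epsilon+J_1\ln(1/\alpha)/\alpha$ examples suffice. We determine the rate of each fixed split class up to a factor that depends only on the class.
- Every class, split or not, falls on one side of a dichotomy. Up to logarithms, either $1/\epsilon+1/\alpha$ examples suffice, or the *product* $1/(\epsilon\alpha)$ is necessary and sufficient.

Section II recalls the tools we need and discusses earlier work. Section III proves the bounds, and Section III-A applies them to the three-way closure of [1] and to selective prediction under covariate shift. Section IV lists open questions.

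## II. Background

### A. Three-way Decision and Orthopairs

**Definition 1.** *An* orthopair *[2] on $X$ is a pair $O=(P_O,N_O)$ of disjoint subsets of $X$. It predicts 1 on $P_O$ and 0 on $N_O$. Its* decided region *is $Dec_O=P_O\cup N_O$, and it abstains on the* boundary *$Bnd_O=X\setminus Dec_O$. We write $O\le_I O'$ if $P_O\subseteq P_{O'}$ and $N_O\subseteq N_{O'}$.*

The least orthopair is the vacuous one, $O_\bot=(\emptyset,\emptyset)$. Orthopairs that never make opposite predictions have a join, obtained by taking unions of their regions.

Two dimensions are attached to a class $\mathcal O$ in [1]. The abstention dimension $d_a$ is the VC dimension of its boundaries. The error dimension $d_e$ is the largest size of a set on which every binary labeling is produced, without abstention, by some member. We put $d=d_e+d_a$.

*Throughout, classes of orthopairs satisfy $O_\bot\in\mathcal O\ne\{O_\bot\}$ and $d<\infty$.*

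For a distribution $\mathcal D$ on $X\times\{0,1\}$ with marginal $\mathcal D_X$, let $\mathcal E_{\mathcal D}(O)$ be the probability that $O$ predicts the wrong label. Let
$$\mathcal O^{OPT}=\{O\in\mathcal O:\mathcal E_{\mathcal D}(O)=0\}.$$
This set contains $O_\bot$, so every distribution is *weakly realizable* in the sense of [1]. It is *strongly realizable* if some member of $\mathcal O^{OPT}$ abstains with probability zero. We measure abstention by its probability, so our α corresponds to $\alpha/\lambda_a$ in [1].

### B. Computational Learning Theory

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We make the customary measurability assumptions; all our lower bounds use finitely supported distributions. For a family of sets $\mathcal R$, let $\mathcal R^{\cup k}$ be the family of unions of $k$ members, with repetitions allowed.

We use three standard facts about families of VC dimension at most $v$, where $v\ge1$ (see [3]).

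- *Sauer's lemma.* Such a family has at most $(en/v)^v$ traces on a set of at most $n$ points, for $n\ge v$.
- *Composition.* A fixed Boolean operation applied to $r$ such families gives a family of VC dimension $\lesssim vr\ln(2r)$.
- *The net theorem.* For $\epsilon,\delta\le1/2$, a sample of size $\lesssim(v\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon$ meets every member of probability greater than ε, with probability at least $1-\delta$.

For half-spaces in $\mathbb R^p$, the VC dimension of $k$-fold unions is $\lesssim k$ when $p\le3$ [3], [4]. It is $\asymp pk\ln k$ when $p\ge4$ and $k\ge2$ [5].

We also use Hanneke's optimal PAC learner, specialized to the empty target concept.

**Theorem 1** (Hanneke [6]). *There are an absolute constant $c_H$ and a rule that assigns to each sequence $S$ of length $m$ a list $\mathbb A(S)$ of at most $3m$ subsamples, with the following property. Let $\mathcal U$ contain $\emptyset$ and have VC dimension at most $u$, where $u\ge1$. Let $L$ map each finite sequence $S'$ to a member of $\mathcal U$ that contains no point of $S'$. Let $M$ be the set of points lying in more than half of the sets $L(S')$, $S'\in\mathbb A(S)$. Then, for every distribution ν and every $t>0$,*
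$$\Pr_{S\sim\nu^m}\big(\nu(M)>c_H(u+t)/m\big)\le e^{-t}.$$

Most earlier work on abstaining classifiers compares total abstention rates. This is the case for reliable agnostic learning [7], for error-constrained selective classification [8], [9], and for [1]. In the strongly realizable case, perfect selective prediction was studied in [10], and Jiang [11] determines the minimax risk of each binary class when errors and abstentions have fixed prices. The distinction studied here does not arise in that case, because a single error-free classifier decides everywhere.

Technically, the closest work is that of Goldwasser, Kalai, Kalai and Montasser [12] on learning under arbitrary covariate shift; see also [13] for its connection with reliable learning. Their algorithm greedily takes a union of at most $1/\alpha$ sets. Up to logarithms, it already exhibits a trade-off of the form $d/(\epsilon\alpha)$. Our results identify the relevant dimension class by class, and show which logarithms are needed.

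## III. Three-way Learning in the Information Order

We first state the strengthened requirement.

**Definition 2.** *The* information gap *of an orthopair $\hat O$ is*
$$\mathcal G_{\mathcal D}(\hat O)=\sup_{O\in\mathcal O^{OPT}}\mathcal D_X(Dec_O\setminus Dec_{\hat O}).\tag{1}$$
*We denote by $m_{\mathcal O}(\epsilon,\alpha,\delta)$ the least $m$ for which some learner has the following property. For every $\mathcal D$, given $S\sim\mathcal D^m$, it returns with probability at least $1-\delta$ an orthopair $\hat O$ with $\mathcal E_{\mathcal D}(\hat O)\le\epsilon$ and $\mathcal G_{\mathcal D}(\hat O)\le\alpha$.*

Such an $\hat O$ meets the error and abstention requirements of [1]. In addition, each error-free $O$ satisfies $O\le_I\hat O$ outside a set of probability at most $\epsilon+\alpha$. The learner may be randomized and knows the parameters. Unlike in [1], its output need not belong to $\mathcal O$, since no member of the class need satisfy both conditions.

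One observation will be useful for upper bounds. The decided regions of $\mathcal O^{OPT}$ form a VC family, so they have a countable dense subfamily for the distance $\mathcal D_X(R\triangle R')$. Almost surely, none of the corresponding orthopairs errs on $S$. Hence, almost surely, every $\hat O$ satisfies
$$\mathcal G_{\mathcal D}(\hat O)\le\sup\{\mathcal D_X(Dec_O\setminus Dec_{\hat O}):O\in\mathcal O\text{ makes no error on }S\}.\tag{2}$$

**Definition 3.** *A finite set $A\subseteq X$ is* $k$-join-shattered *if there is a labeling $\sigma:A\to\{0,1\}$ with the following property. For every $T\subseteq A$, there are $O_1,\dots,O_k\in\mathcal O$ that agree with σ wherever they decide in $A$, and*
$$A\cap(Dec_{O_1}\cup\dots\cup Dec_{O_k})=T.$$
*The* join dimension *$J_k$ is the largest size of such a set, and $J_\infty=\sup_kJ_k$.*

**Definition 4.** *The class $\mathcal O$ is* split *if $(P,N)\in\mathcal O$ implies $(P,\emptyset)\in\mathcal O$ and $(\emptyset,N)\in\mathcal O$.*

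Let $\mathcal P$ and $\mathcal N$ be the families of positive and negative regions of $\mathcal O$, and put
$$v_k=\max\{VC(\mathcal P^{\cup k}),VC(\mathcal N^{\cup k})\}.$$
Both $J_k$ and $v_k$ are nondecreasing in $k$ and at least 1.

**Lemma 1.** *For all integers $k,r\ge1$:*

1) *$J_1\le d_a$, $J_k\ge\min\{k,J_\infty\}$, and $J_{rk}\lesssim J_k\,r\ln(2r)$.*
2) *$v_1\le10d$, and hence $v_k\lesssim dk\ln(2k)$.*
3) *If $\mathcal O$ is split, then $v_k\le J_k\le2v_k$.*

*Proof.* 1) A 1-join-shattered set is shattered by the boundaries, so $J_1\le d_a$.

Suppose $A$ is $\ell$-join-shattered for some $\ell$. Taking $T=\{x\}$ gives, for each $x\in A$, a member that decides only $x$ within $A$. Using $O_\bot$ for padding, every subset of $A$ of size at most $k$ is therefore $k$-join-shattered.

Now let $A$ be $rk$-join-shattered with labeling σ. Let $\mathcal R$ consist of the sets $A\cap Dec_O$, for the members $O$ that agree with σ. Then $VC(\mathcal R^{\cup k})\le J_k$, and $(\mathcal R^{\cup k})^{\cup r}$ shatters $A$. The composition bound gives the claim.

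2) Suppose $\mathcal P$ shatters a set of $n\ge d$ points. There are at most $(en/d)^d$ boundary traces on this set. On the remaining points, the members with a given boundary trace form a binary class of VC dimension at most $d_e$. Thus $2^n\le(en/d)^{2d}$, which forces $n<10d$. The same argument applies to $\mathcal N$.

3) In a split class, a set shattered by $\mathcal P^{\cup k}$ or $\mathcal N^{\cup k}$ is $k$-join-shattered with a constant labeling. Conversely, if $A$ is $k$-join-shattered with labeling σ, then $\mathcal P^{\cup k}$ shatters $\sigma^{-1}(1)$ and $\mathcal N^{\cup k}$ shatters $\sigma^{-1}(0)$. □

The lower bound uses the following form of Assouad's argument [14].

**Lemma 2.** *Let $|A|=n\ge1$. Let $(\nu_T)_{T\subseteq A}$ be distributions such that $\nu_T$ and $\nu_{T'}$ have total variation distance at most $\eta/n$ whenever $|T\triangle T'|=1$. Suppose that a procedure maps $m$ independent draws from $\nu_T$ to a set $W\subseteq A$ with $\mathbb E|W\triangle T|\le n/4$, for every $T$. Then $m\ge n/(2\eta)$.*

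*Proof.* For $x\notin T$ we have $\Pr_T(x\in W)+\Pr_{T\cup\{x\}}(x\notin W)\ge1-m\eta/n$. Averaging over $T$ and summing over $x$ gives $n/4\ge\frac n2(1-m\eta/n)$. □

**Theorem 2.** *Let $\epsilon,\alpha,\delta\in(0,1/32]$ and $k=\lceil1/\alpha\rceil$. Then*
$$m_{\mathcal O}(\epsilon,\alpha,\delta)\gtrsim\frac{J_k+\ln(1/\delta)}{\epsilon}.\tag{3}$$
*If $J_\infty=\infty$, then also*
$$m_{\mathcal O}(\epsilon,\alpha,\delta)\ge\frac1{8\alpha}\ln\frac1{\alpha\delta}.\tag{4}$$

*Proof.* Fix a learner that satisfies Definition 2 with $m$ examples.

*The term $J_k/\epsilon$.* Put $\ell=\lfloor1/(16\alpha)\rfloor\ge2$ and $\eta=16\epsilon\le1/2$. Let $A$ be $\ell$-join-shattered with labeling σ and size $n=J_\ell$.

For $T\subseteq A$, define $\mathcal D_T$ as follows. The instance $x$ is uniform on $A$. If $x\in T$, its label is $\sigma(x)$. Otherwise its label is $\sigma(x)$ flipped with probability η. Changing one point of $T$ changes $\mathcal D_T$ by $\eta/n$ in total variation.

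Let $W=A\cap Dec_{\hat O}$, and suppose that the learner succeeds. The $\ell$ orthopairs that witness $T$ are error-free, so $|T\setminus W|\le\ell\alpha n\le n/16$. Either prediction at a point of $A\setminus T$ is wrong with probability at least η, so $|W\setminus T|\le\epsilon n/\eta=n/16$. Allowing for failure, we get
$$\mathbb E|W\triangle T|\le n/8+\delta n\le n/4.$$
Lemma 2 gives $m\ge J_\ell/(32\epsilon)$. Since $k\le32\ell$, Lemma 1 gives $J_k\lesssim J_\ell$.

*The term $\ln(1/\delta)/\epsilon$.* Take a point $x$ at which some member predicts a label $y$. Under the point mass at $(x,y)$, the learner must decide $x$ with probability at least $1-\delta$.

Now flip the label with probability $2\epsilon$. Deciding $x$ is then a failure, but the sample contains no flip with probability $(1-2\epsilon)^m\ge e^{-4\epsilon m}$. Hence $e^{-4\epsilon m}(1-\delta)\le\delta$. This completes the proof of (3).

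*The bound (4).* For every $n$ there are a set $A$ of size $n$ and a labeling σ such that each $x\in A$ is the only point of $A$ decided by some member, which predicts $\sigma(x)$ there. Put $r=\lfloor1/(4\alpha)\rfloor$, take $n\ge4r$, and draw $z_1,\dots,z_r$ independently and uniformly from $A$.

To generate an example, first draw an index. Each $i\in\{1,\dots,r\}$ has probability $2\alpha$ and produces $(z_i,\sigma(z_i))$. The index 0 has the remaining probability, which is at least $1/2$. It produces a uniform point of $A\setminus\{z_1,\dots,z_r\}$ with a fair random label.

Again put $W=A\cap Dec_{\hat O}$. Success implies the event $E$ that all $z_i$ lie in $W$ and $|W|\le n/2$. Indeed, omitting some $z_i$ gives a gap of at least $2\alpha$, and the error condition gives $|W|\le4\epsilon n+r$.

Modify the experiment so that index 0 produces a uniform point of all of $A$. This changes probabilities by at most $mr/n$. Let $Y$ count the indices in $\{1,\dots,r\}$ that are never drawn. In the modified experiment, condition on a sequence of indices that omits $i$. Then $z_i$ is independent of $W$, so $E$ has conditional probability at most $1/2$. Therefore
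$$1-\delta\le1-\tfrac12\Pr(Y>0)+mr/n.$$
Letting $n\to\infty$ gives $\Pr(Y>0)\le2\delta$.

Put $\theta=(1-2\alpha)^m$. Then $\mathbb EY=r\theta$. Since $1-4\alpha\le(1-2\alpha)^2$, we also have $\mathbb EY^2\le r\theta+r^2\theta^2$. By Cauchy–Schwarz, $r\theta/(1+r\theta)\le2\delta$, so $r\theta\le4\delta$. Using $\theta\ge e^{-4\alpha m}$, $r\ge1/(8\alpha)$ and $\alpha\delta\le2^{-10}$, we obtain
$$4\alpha m\ge\ln\frac1{32\alpha\delta}\ge\frac12\ln\frac1{\alpha\delta}.\qquad\square$$

We now construct a matching learner. Choosing $k$ regions greedily on a sample leads to a generalization bound over $k$-fold unions, which is too large to match (4) in general. We learn a distribution over regions instead, such that $k$ independent draws from it cover most of every region on average.

The update below is related to online set cover [15] and to Soft-Bayes [16]. A finite cover followed by multiplicative weights is also used to build label lists in [17].

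**Lemma 3.** *Let $\mathcal R$ be a nonempty family of VC dimension at most $v$, where $v\ge1$. Let $k\ge2$, $\gamma\in(0,1/2]$ and $\Lambda=\min\{v\ln k,\ln|\mathcal R|\}$. There is a deterministic procedure that uses $\lesssim k(\Lambda+\ln\frac1\gamma)$ independent points from an unknown distribution μ and returns a finitely supported distribution $Q$ on $\mathcal R$. With probability at least $1-\gamma$, the function $q(x)=Q\{R:x\in R\}$ satisfies*
$$\int_R\frac{d\mu(x)}{1+kq(x)}\le\frac5k\qquad\text{for all }R\in\mathcal R.\tag{5}$$

*Proof.* If $\Lambda=\ln|\mathcal R|$, put $\mathcal F=\mathcal R$. Otherwise draw $n_1\asymp k(v\ln k+\ln\frac1\gamma)$ points, and let $\mathcal F$ contain one member of $\mathcal R$ for each trace on them. Apply the net theorem to symmetric differences. With probability at least $1-\gamma/2$, every $R\in\mathcal R$ has some $F\in\mathcal F$ with $\mu(R\triangle F)\le1/k$. By Sauer's lemma,
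$$\ln|\mathcal F|\le v\ln(en_1/v)\lesssim\Lambda+\ln(1/\gamma).$$

Condition on $\mathcal F$, and draw $n=\lceil k\ln(2|\mathcal F|^2/\gamma)\rceil$ fresh points $x_1,\dots,x_n$. Start from weights $w_1(F)=1$. At time $t$, let $Q_t$ be the distribution proportional to $w_t$, let $q_t(x)=Q_t\{F:x\in F\}$, and set
$$g_t(F,x)=\frac{\mathbb 1_F(x)}{1+kq_t(x)},\qquad w_{t+1}(F)=w_t(F)\big(1+g_t(F,x_t)\big).$$
The total weight is multiplied by $1+q_t(x_t)/(1+kq_t(x_t))\le1+1/k$. Hence
$$w_{n+1}(F)\le|\mathcal F|e^{n/k}\qquad\text{for all }F\in\mathcal F.\tag{6}$$

Let $a_t(F)=\int g_t(F,x)\,d\mu(x)$, which is determined by $x_1,\dots,x_{t-1}$. Since $1/(1+g)\le1-g/2$ on $[0,1]$,
$$\mathbb E\Big[\frac1{1+g_t(F,x_t)}\,\Big|\,x_1,\dots,x_{t-1}\Big]\le e^{-a_t(F)/2}.$$
It follows that $\exp(\frac12\sum_{t\le n}a_t(F))/w_{n+1}(F)$ has expectation at most 1. Apply Markov's inequality, a union bound and (6). With probability at least $1-\gamma/2$, every $F$ satisfies
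$$\frac12\sum_{t\le n}a_t(F)\le\ln\frac{2|\mathcal F|^2}{\gamma}+\frac nk\le\frac{2n}k.$$

Return $Q=\frac1n\sum_tQ_t$. By convexity of $s\mapsto1/(1+ks)$, the integral in (5) is at most $4/k$ for each $F\in\mathcal F$. Passing from $F$ to $R$ adds at most $1/k$. □

The next lemma combines this procedure with Theorem 1. Voting is possible because all the voters approximately cover the same regions. This would not follow if they merely had similar abstention rates.

**Lemma 4.** *Let $\mathcal R,k,\Lambda$ be as in Lemma 3, with $\emptyset\in\mathcal R$. Let $u\ge\max\{1,VC(\mathcal R^{\cup k})\}$ and $\epsilon,\delta\in(0,1/2]$. There is a procedure that takes independent samples $S\sim\nu^m$ and $V\sim\mu^n$ from two unknown distributions, where*
$$m\lesssim\frac{u+\ln(1/\delta)}\epsilon,\qquad n\lesssim k\Big(\Lambda+\ln\frac m\delta\Big),$$
*and returns a set $U\subseteq\bigcup\mathcal R$. With probability at least $1-\delta$, we have $\nu(U)\le\epsilon$, and $\mu(R\setminus U)\le20/k$ for every $R\in\mathcal R$ that contains no point of $S$.*

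*Proof.* For a finite sequence $S'$, run Lemma 3 on the members of $\mathcal R$ that avoid $S'$, using the sample $V$ and $\gamma=\delta/(6m)$. Call the resulting distribution $Q_{S'}$ and the associated function $q_{S'}$. Define
$$f(x)=\frac1{|\mathbb A(S)|}\sum_{S'\in\mathbb A(S)}(1-q_{S'}(x))^k,\qquad U=\{x:f(x)\le1/4\}.$$

*Coverage.* Condition on $S$. With probability at least $1-\delta/2$, inequality (5) holds in all of the at most $3m$ runs. A set $R$ that avoids $S$ takes part in every run. Since $(1-q)^k\le1/(1+kq)$, we get $\int_Rf\,d\mu\le5/k$. Hence $\mu(R\setminus U)\le20/k$.

*The bound on $\nu(U)$.* Condition on $V$. Let ω be uniform on $[0,1]^k$. Use its coordinates to make $k$ independent draws from $Q_{S'}$, and let $L_\omega(S')$ be their union. For fixed ω, the map $L_\omega$ satisfies the assumptions of Theorem 1 with $\mathcal U=\mathcal R^{\cup k}$. Let $M_\omega$ be the resulting majority set.

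For each $x$, the expected fraction of the sets $L_\omega(S')$ that miss $x$ is $f(x)$. If $x\in U$, Markov's inequality gives $\Pr_\omega(x\in M_\omega)\ge1/2$. Therefore $\nu(U)\le2\,\mathbb E_\omega\nu(M_\omega)$.

Put $Z=\max\{0,\,m\nu(M_\omega)/c_H-u\}$. Theorem 1 gives $\Pr_S(Z>t)\le e^{-t}$ for every ω, so $\mathbb E_Se^{Z/2}\le2$. By Jensen's inequality, $\mathbb E_S\exp(\mathbb E_\omega Z/2)\le2$. Thus $\mathbb E_\omega Z\le2\ln(4/\delta)$ with probability at least $1-\delta/2$. On this event,
$$\nu(U)\le\frac{2c_H}{m}\Big(u+2\ln\frac4\delta\Big).$$
Choose the least $m$ for which the right side is at most ε. □

**Theorem 3.** *Let $\epsilon,\alpha,\delta\in(0,1/32]$ and $k=\lceil1/\alpha\rceil$. Every class satisfies*
$$m_{\mathcal O}(\epsilon,\alpha,\delta)\lesssim\frac{v_k+\ln\frac1\delta}{\epsilon}+\frac{\min\{v_1\ln\frac1\alpha,\ \ln\frac{|\mathcal O|}\alpha\}+\ln\frac1\delta}{\alpha}.\tag{7}$$
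*If $\mathcal O$ is split, then*
$$m_{\mathcal O}(\epsilon,\alpha,\delta)\lesssim\frac{J_k+\ln\frac1\delta}{\epsilon}+\frac{J_1\ln\frac1\alpha+\ln\frac1\delta}{\alpha},\tag{8}$$
$$m_{\mathcal O}(\epsilon,0,\delta)\asymp\frac{J_\infty+\ln\frac1\delta}{\epsilon}.\tag{9}$$

*Proof.* Add a point $*$ to $X$. For $j\in\{0,1\}$, map an example $(x,y)$ to $x$ if $y=j$, and to $*$ otherwise. Let $\nu_j$ be the image of $\mathcal D$ under this map, and let $\mu=\mathcal D_X$. A labeled sample $S$ gives samples from both $\nu_0$ and $\nu_1$. Further examples, with their labels discarded, give $V$.

Put $K=40k$. Apply Lemma 4 with parameters $K,\epsilon/2,\delta/2$, with $v=v_1$, and with $u=v_K\lesssim v_k$. Applied to $(\mathcal P,\nu_0)$ it returns a set $U_+$, and applied to $(\mathcal N,\nu_1)$ it returns a set $U_-$. Output
$$\hat O=(U_+,\,U_-\setminus U_+).$$

Both applications succeed with probability at least $1-\delta$. In that case $\mathcal E_{\mathcal D}(\hat O)\le\nu_0(U_+)+\nu_1(U_-)\le\epsilon$. Moreover, if $O$ makes no error on $S$, then
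$$\mu(Dec_O\setminus Dec_{\hat O})\le\mu(P_O\setminus U_+)+\mu(N_O\setminus U_-)\le40/K\le\alpha.$$
By (2), the information gap is at most α. The learner uses $m+n$ examples, with $m,n$ as in Lemma 4. Since $K\ln m\le K\ln K+m$, this proves (7). Lemma 1 then gives (8).

The lower bound in (9) follows from (3) by letting $\alpha\to0$. For the upper bound, assume $J_\infty<\infty$. The family of arbitrary unions of members of $\mathcal P$ has VC dimension at most $J_\infty$, because its traces on finite sets come from finite unions.

Apply Theorem 1 to this family and $\nu_0$, with $L(S')$ the union of all members of $\mathcal P$ that avoid $S'$. The majority set $U_+$ contains $P_O$ for every $O$ that makes no error on $S$. At the stated sample size, $\nu_0(U_+)\le\epsilon/2$ with probability at least $1-\delta/2$. Define $U_-$ in the same way, and $\hat O$ as above. Its gap is zero by (2). □

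Together, the two theorems determine the rate of every split class.

**Corollary 1.** *Let $\mathcal O$ be split, $\epsilon,\alpha,\delta\in(0,1/32]$ and $k=\lceil1/\alpha\rceil$.*

1) *If $\epsilon\le\alpha/\ln(1/\alpha)$, then*
$$m_{\mathcal O}(\epsilon,\alpha,\delta)\asymp\frac{J_k+\ln(1/\delta)}{\epsilon}.$$
2) *Without this restriction, and up to factors that depend only on $\mathcal O$, the sample complexity is*
$$\frac1\epsilon\ln\frac1\delta\quad\text{if }J_\infty<\infty,\qquad\quad\frac{J_k+\ln(1/\delta)}\epsilon+\frac1\alpha\ln\frac1{\alpha\delta}\quad\text{if }J_\infty=\infty.$$

*Proof.* In 1), the first term of (8) dominates the second and matches (3). In 2), use (3) and (9) when $J_\infty<\infty$. Otherwise use (3), (4) and (8). □

For classes that need not be split, the finiteness of $J_\infty$ still decides whether the two tolerances multiply.

**Corollary 2.** *Let $\epsilon,\alpha\in(0,1/32]$ and $m=m_{\mathcal O}(\epsilon,\alpha,1/32)$.*

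1) *For every class, $m\lesssim d\ln(1/\alpha)/(\epsilon\alpha)$.*
2) *If $J_\infty=\infty$, then $m\gtrsim1/(\epsilon\alpha)$.*
3) *If $J_\infty=b<\infty$, then $m\lesssim db\ln(2b)\big(\frac1\epsilon\ln\frac1\epsilon+\frac1\alpha\ln\frac1\alpha\big)$.*

*Proof.* Parts 1) and 2) follow from (7), (3) and Lemma 1.

For 3), let $\mathcal V$ consist of the members that make no error on $S$. Choose a smallest subfamily $O_1,\dots,O_s$ of $\mathcal V$ that decides every sample instance decided by a member of $\mathcal V$. By minimality, each $O_i$ decides an instance on which all the others abstain. These instances form a join-shattered set, so $s\le b$.

Put $U_+=\bigcup_iP_{O_i}$ and $U_-=\bigcup_iN_{O_i}$, and output $(U_+,U_-\setminus U_+)$. The sample misses $U_+\times\{0\}$ and $U_-\times\{1\}$. Its instances miss $Dec_O\setminus\bigcup_iDec_{O_i}$ for every $O\in\mathcal V$. By Lemma 1 and composition, all these sets belong to fixed families of VC dimension $\lesssim db\ln(2b)$. The net theorem and (2) give the result. □

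**Example 1.** Let $\mathcal O_p$ consist of the orthopairs on $\mathbb R^p$ in which each region is a half-space or empty. This class is split and has $d\asymp p$. For $p=1$, $J_\infty$ is finite. For $p\ge2$, points on a circle show that it is infinite. Theorems 2 and 3, with the bounds recalled in Section II-B, give the following for all $\epsilon,\alpha\le1/32$.

| Dimension | Order of $m_{\mathcal O_p}(\epsilon,\alpha,1/32)$ |
|---|---|
| $p=1$ | $\dfrac1\epsilon$ |
| $p=2,3$ | $\dfrac1{\epsilon\alpha}+\dfrac1\alpha\ln\dfrac1\alpha$ |
| $p\ge4$ | $\dfrac p{\epsilon\alpha}\ln\dfrac1\alpha$ |

In particular, part 1) of Corollary 2 is sharp.

We can now compare with [1]. At $\epsilon=\alpha$ and constant confidence, the sample size in [1, Theorem 2] has order $1/\epsilon^2$ for a fixed class. For a split class, this order suffices for the stronger guarantee *if and only if $J_k$ grows at most linearly in $k$*. For half-spaces, this holds up to dimension three and fails from dimension four on.

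*Remark.* The $1/\epsilon$ term printed in [1, Theorem 2] involves $d_e$ but not $d_a$. Its hidden constant must depend on $d_a$, even for the original criterion. To see this, take $\mathcal O=\{(P,\emptyset):P\subseteq A\}$ with $|A|=n$, so that $d_e=0$ and $d_a=n$. Under the distributions $\mathcal D_T$ of Theorem 2, that criterion gives $|W|\ge|T|-\alpha n$ and $|W\setminus T|\le n/16$. Hence $|W\triangle T|\le5n/32$ on success, and Lemma 2 gives $m\ge d_a/(32\epsilon)$. This does not affect the comparison above, and our proofs do not use that theorem.

### A. The Information Order and Selective Prediction

The link with selective prediction in [1] goes through the *three-way closure* $TW(\mathcal H)$ of a binary class. For each nonempty committee $H\subseteq\mathcal H$, the closure contains the orthopair that predicts where $H$ is unanimous and abstains elsewhere.

For finite $\mathcal H$ and strongly realizable distributions, order $|\mathcal H|/\alpha$ examples give zero error and abstention at most α, at constant confidence [10], [1, Corollary 2]. The information gap is then also at most α. Campagner and Ciucci ask whether their analysis extends to the non-realizable case. For the guarantee of Definition 2, the next result gives the worst-case cost.

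**Corollary 3.** *Let $\mathcal H$ consist of the two constant classifiers and $n\ge20$ others, let $\mathcal O=TW(\mathcal H)$, and let $\epsilon\in(0,1/32]$. Then*
$$m_{\mathcal O}(\epsilon,\alpha,\tfrac1{32})\lesssim\frac n{\epsilon\alpha}\quad\text{for }2^{-\lfloor n/4\rfloor}\le\alpha\le\tfrac1{32},\qquad\quad m_{\mathcal O}(\epsilon,0,\tfrac1{32})\lesssim\frac1\epsilon\binom n{\lfloor n/2\rfloor}.$$
*Both bounds are attained, up to absolute constants, when the $n$ classifiers are the coordinates of $\{0,1\}^n$.*

*Proof.* Adding a constant classifier to a committee removes one of its two regions. Hence $\mathcal O$ is split and contains $O_\bot$. Since $|\mathcal O|\le2^{n+2}$, we have $v_k\le k(n+2)$, and (7) gives the first bound.

Let $h_1,\dots,h_n$ be the nonconstant classifiers, and let $A$ be join-shattered with labeling σ. Suppose $x\ne x'$ both have label 1. Some committee accepts $x$ and does not accept $x'$, so $h_i(x)>h_i(x')$ for some $i$. The vectors $(h_i(x))_{i\le n}$ with $\sigma(x)=1$ are therefore distinct and form an antichain. The same holds for label 0. Sperner's theorem gives $J_\infty\le2\binom n{\lfloor n/2\rfloor}$, and (9) gives the second bound.

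Now take the coordinates of $\{0,1\}^n$. A point of weight $\lfloor n/2\rfloor$ is the only point of that weight decided by the committee formed by the constant 1 and its nonzero coordinates. Thus $J_\infty\ge\binom n{\lfloor n/2\rfloor}$, and (9) applies.

Finally, let $s=\lfloor n/4\rfloor$ and $k=\lceil1/\alpha\rceil\le2^s$. Choose $k$ addresses $a\in\{0,1\}^s$. Let $A$ consist of the points $(a,\mathbf 1-a,\mathbf 1-e_j)$, where $e_j$ ranges over the unit vectors of length $n-2s$. Given $T\subseteq A$ and an address $a$, form a committee from:

- the constant 1;
- the coordinates at which $(a,\mathbf 1-a)$ equals 1;
- the coordinates $j$ of the last block for which $(a,\mathbf 1-a,\mathbf 1-e_j)\notin T$.

Within $A$, this committee accepts exactly the points of $T$ with address $a$, and it rejects nothing. Hence $J_k\ge|A|\ge kn/2$, and (3) applies. □

Our last application concerns the model of [12], which is described in [1] as essentially orthogonal to three-way learning. There, a target $h^*\in\mathcal H$ labels $m$ training points drawn from ν, and the learner also sees $n$ unlabeled points from an arbitrary test distribution μ. With probability at least $1-\delta$, it must return an orthopair with abstention at most ε under ν and error at most α under μ.

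For VC dimension $p$, $n=m$ and constant confidence, the upper bound in [12] on the sum of these two quantities has order $\sqrt{p\ln m/m}$. The lower bound there has order $\sqrt{p/m}$. The next result closes this gap.

**Corollary 4.** *Let $\epsilon,\alpha,\delta\in(0,1/32]$. In the model just described, every class of VC dimension $p\ge1$ can be learned with*
$$m\lesssim\frac{p\ln(1/\alpha)}{\epsilon\alpha}+\frac{\ln(1/\delta)}\epsilon,\qquad n\lesssim\frac1\alpha\Big(p\ln\frac1\alpha+\ln\frac1{\epsilon\delta}\Big).$$
*For half-spaces in $\mathbb R^p$ with $p\ge4$, every learner needs $m\gtrsim p\ln(1/\alpha)/(\epsilon\alpha)$, even if it knows μ.*

*Proof.* Apply Lemma 4, with $k=\lceil20/\alpha\rceil$, to the family of sets $\{x:h(x)\ne h'(x)\}$ for $h,h'\in\mathcal H$. By composition, we may take $v\lesssim p$ and $u\lesssim pk\ln k$. Abstain on $U$, and elsewhere predict with any $h\in\mathcal H$ consistent with the training sample. The set $\{h\ne h^*\}$ avoids that sample, so Lemma 4 gives both guarantees.

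For the lower bound, put $\ell=\lfloor1/(16\alpha)\rfloor$ and $\eta=16\epsilon$. By [5], the $\ell$-fold unions of half-spaces shatter a set $A\cup\{x_0\}$, where $x_0\notin A$ and $s=|A|\gtrsim p\ell\ln\ell$. Let μ be uniform on $A$. For $T\subseteq A$, let $\nu_T$ give mass $\eta/s$ to each point of $A\setminus T$, and the remaining mass to $x_0$.

Choose half-spaces $H_1,\dots,H_\ell$ whose union has trace $T$ on $A\cup\{x_0\}$, and a half-space $H_0$ with empty trace. Under each of these targets all training labels are 0. The output $(\hat P,\hat N)$ therefore has the same law under all of them.

Put $W=A\setminus\hat N$, and partition $T$ into sets $T_i\subseteq H_i$, $1\le i\le\ell$. The error guarantee for the target $H_i$ gives
$$\mathbb E|T_i\setminus W|\le\alpha s+\delta|T_i|.$$
For the target $H_0$, a successful output accepts at most $\alpha s$ points of $A$ and abstains on at most $s/16$ points of $A\setminus T$. Hence $\mathbb E|W\setminus T|\le(\alpha+\frac1{16}+\delta)s$. Adding these bounds,
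$$\mathbb E|W\triangle T|\le\big(\ell\alpha+\alpha+\tfrac1{16}+2\delta\big)s\le s/4.$$
Lemma 2 gives $m\ge s/(32\epsilon)$. □

At $\epsilon=\alpha$ and constant confidence, the worst-case number of labeled examples thus has order $p\ln(1/\epsilon)/\epsilon^2$. Only order $p\ln(1/\epsilon)/\epsilon$ test points are needed to attain it.

## IV. Conclusion

We have studied how far the guarantee of three-way learning can be strengthened from abstention rates to the information order. For split classes the cost is governed by the join dimension at scale $1/\alpha$. In the worst case, at constant confidence, it has order $d\ln(1/\alpha)/(\epsilon\alpha)$. The following questions remain open:

- For a fixed class with $J_\infty=\infty$ that is not split, our bounds can differ by a factor $\ln(1/\alpha)$. Is Theorem 2 tight for such a class, up to factors that depend only on the class?
- For split classes with $\epsilon>\alpha/\ln(1/\alpha)$, the constants in Corollary 1 depend on the class. Which quantity determines the term in $1/\alpha$ up to absolute constants?
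- The learner of Theorem 3 maintains a cover whose size can be exponential in $d$. Can the same sample size be achieved with polynomially many calls to a risk minimization oracle for $\mathcal O$?
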